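# A short proof of state convergence for partial outer convexification of semilinear evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manns and Kirches proved that binary controls of vanishing integrality gap, such as those produced by Sum-Up-Rounding, yield mild solutions that converge uniformly to the relaxed state. Their result holds for $C_0$-semigroups on Banach spaces and nonlinearities that are Lipschitz continuous in the state and integrable along the relaxed trajectory. We give a short proof under the same assumptions. The forcing term is approximated by finitely many pieces of semigroup orbits, for which the rounding error is an explicit finite sum. The proof needs no differentiation, compactness or duality. The same cancellation gives an *a priori* estimate in terms of an $L^1$-modulus of continuity.

**Mathematics Subject Classification.** 49M20, 90C11, 49J20, 47D06.

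## 1. Introduction

A mixed-integer optimal control problem (MIOCP) can be treated by solving a continuous relaxation and rounding the resulting control. This procedure is justified if the state changes little under rounding. We consider problems of the form

$$
\begin{aligned}
\min_{x,u,v}\ J(x,u)\quad\text{s.t.}\quad &\dot x(t)=Ax(t)+f(t,x(t),u(t),v(t)),\quad x(0)=x_0,\\
&v(t)\in V,\quad 0\le c(x(t),u(t))\quad\text{for a.e. }t\in[0,T].
\end{aligned}\tag{MIOCP}
$$

Here $X$ and $U$ are real Banach spaces, $A$ generates a $C_0$-semigroup $(S(t))_{t\ge0}$ on $X$, $x_0\in X$, $u\in L^1((0,T),U)$, and $V=\{v_1,\dots,v_{|V|}\}$ is finite. Throughout, $f:[0,T]\times X\times U\times V\to X$ is Lipschitz continuous in its second argument, with a constant $L>0$ independent of the other arguments. The objective $J$ is continuous on $C([0,T],X)\times L^1((0,T),U)$. The constraint function $c$ takes values in a Banach space $Y$ and is uniformly Lipschitz continuous in its first argument. Inequalities for $c$ are read componentwise if $Y=\mathbb R^k$.

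*Partial outer convexification* [13] assigns one binary control to each element of $V$. The relaxed and the binary state equations are

$$
\dot x(t)=Ax(t)+\sum_{i=1}^{|V|}\alpha_i(t)f(t,x(t),u(t),v_i),\qquad x(0)=x_0,\tag{1.1}
$$

$$
\dot y_n(t)=Ay_n(t)+\sum_{i=1}^{|V|}\beta_{n,i}(t)f(t,y_n(t),u(t),v_i),\qquad y_n(0)=x_0.\tag{1.2}
$$

The relaxed problem (RC) minimizes $J(x,u)$ subject to (1.1), $\alpha_i\ge0$, $\sum_i\alpha_i=1$ and $0\le c(x,u)$. The binary problem (BC$_\delta$) additionally requires $\{0,1\}$-valued controls, and weakens the last constraint to $-\delta\le c(x,u)$. The quality of the rounding is measured as follows.

**Definition 1.1** (Vanishing integrality gap, [11]). A bounded sequence $(\phi_n)_n\subset L^\infty((0,T),\mathbb R)$ is of *vanishing integrality gap* if the primitives $\Phi_n(t):=\int_0^t\phi_n(s)\,\mathrm ds$ tend to zero uniformly on $[0,T]$.

Given a grid $0=t_0<\dots<t_N=T$, *Sum-Up-Rounding* constructs a binary control $\beta$ one cell at a time. On $[t_k,t_{k+1})$, it sets $\beta_i=1$ for one index $i$ that maximizes $\int_0^{t_{k+1}}\alpha_i-\int_0^{t_k}\beta_i$, and sets the other components to zero. The following result is needed only when we apply the main theorem to this algorithm.

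**Proposition 1.2** (Thm. 5 in [13]). *Let $\alpha$ be measurable with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$, and let $\beta$ be its Sum-Up-Rounding on a grid of maximal width $\Delta t$. Then $|\int_0^t(\alpha_i-\beta_i)|\le C\Delta t$ for all $i$ and $t$, where $C$ depends only on $|V|$.*

The convergence $y_n\to x$ was shown by Sager, Bock and Diehl [13] for ODEs and by Hante and Sager [6] for semilinear PDEs. Both proofs integrate by parts, and they require a bounded derivative of $s\mapsto S(t-s)f(s,x(s),u(s),v_i)$.

Manns and Kirches [11] replaced this requirement by integrability. They first obtain convergence of the error integral at each fixed time, by smoothing and integration by parts. They then pass to weak convergence in $C([0,T],X)$ by representing the dual space with vector measures. Finally, they obtain norm convergence from Simon's compactness criterion [14].

Closely related results appear in controllability theory. Ball, Marsden and Slemrod ([2], Thm. 3.6, Lem. 3.7) showed by a subsequence argument that the states of a bilinear system converge uniformly if the controls converge weakly. Dirr ([4], Thm. 3.1) proved compactness of the control-to-state map for a class of semilinear systems; see also [3]. In these works, the vector fields are continuous along the trajectory.

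### 1.1. Contribution

We prove the main result of [11], namely Proposition 2.3 and Theorem 3.7 there, in full generality. If the coordinate sequences of $\alpha-\beta_n$ are of vanishing integrality gap, all controls are bounded by one, and the functions $f(\cdot,x(\cdot),u(\cdot),v_i)$ are integrable, then the mild solutions satisfy $y_n\to x$ in $C([0,T],X)$.

The proof rests on the observation that, for $a\le s\le t$ and every $z\in X$,

$$
S(t-s)\,S(s-a)z=S(t-a)z\quad\text{does not depend on }s.\tag{1.3}
$$

Hence, if the forcing term follows a semigroup orbit, the control deviation is integrated against a constant vector. The error is then an increment of $\Phi_n$ times that vector, and it is small at all times $t$ at once. Since short pieces of orbits approximate step functions, this settles the general case. No separate passage from pointwise to uniform convergence is needed.

The ingredients are classical. The approximation scheme is that of the Riemann–Lebesgue lemma. Freezing an integrand on a partition is customary in relaxation and spike variation arguments, see [5, 10], and (1.3) is the principle behind Lawson's integrating factor methods [9]. The concluding Grönwall argument is that of [6, 11, 13]. Our contribution is the use of piecewise orbits as the approximating class, which reduces the remainder of the proof to one identity.

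### 1.2. Structure of the remainder

Section 2 contains the main statement and its consequences for the optimization problem. The complete proof is in Section 3. Section 4, which is not needed for that proof, adds an *a priori* estimate and an example. Section 5 compares the argument with other routes. Appendix A states the three textbook facts used in Section 3.

## 2. Main statement and consequences

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_C$ for the norms of $X$, $L^1((0,T),X)$ and $C([0,T],X)$. We set

$$
M:=\sup_{t\in[0,T]}\|S(t)\|_{op},\qquad (Kg)(t):=\int_0^tS(t-s)g(s)\,\mathrm ds\quad\text{for }g\in L^1((0,T),X).
$$

These objects are well defined by Proposition A.1, and

$$
\|(Kg)(t)\|\le M\int_0^t\|g(s)\|\,\mathrm ds.\tag{2.1}
$$

**Definition 2.1** (Mild solution). A function $x\in C([0,T],X)$ is a *mild solution* of (1.1) if $F:=\sum_i\alpha_if(\cdot,x(\cdot),u(\cdot),v_i)$ belongs to $L^1((0,T),X)$ and $x=S(\cdot)x_0+KF$. Mild solutions of (1.2) are defined in the same way.

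**Theorem 2.2** (Prop. 2.3 and Thm. 3.7 in [11]). *Let $\alpha,\beta_n\in L^\infty((0,T),\mathbb R^{|V|})$ satisfy $|\alpha_i|\le1$ and $|\beta_{n,i}|\le1$ a.e., and let the coordinate sequences of $\phi_n:=\alpha-\beta_n$ be of vanishing integrality gap. Let $x$ and $y_n$ be mild solutions of (1.1) and (1.2), and assume that*

$$
f_i:=f(\cdot,x(\cdot),u(\cdot),v_i)\in L^1((0,T),X)\quad\text{for }i=1,\dots,|V|.
$$

*Set $C_r:=|V|LM$. Then for every $\varepsilon>0$ there is $n_0\in\mathbb N$ such that*

$$
\|x(t)-y_n(t)\|\le\varepsilon\exp(C_rt)\quad\text{for all }n\ge n_0\text{ and }t\in[0,T].
$$

*In particular, $\|x-y_n\|_C\to0$.*

Binary controls $\beta_n$ are a special case. The consequences drawn in [11] follow as they do there.

**Corollary 2.3** (cf. Cor. 2.6 in [11]). *If $f$ is continuous in its first argument and uniformly Lipschitz continuous in its second and third arguments, then the assumption $f_i\in L^1((0,T),X)$ in Theorem 2.2 holds automatically.*

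*Proof.* Each map $f(\cdot,\cdot,\cdot,v_i)$ is jointly continuous, so $f_i$ is strongly measurable. Moreover, $\|f_i(s)\|\le\|f(s,0,0,v_i)\|+C(\|x(s)\|+\|u(s)\|_U)$ for some $C>0$, and this bound is integrable. $\square$

**Corollary 2.4** (cf. Prop. 2.5 in [11]). *Under the assumptions of Theorem 2.2,*

$$
J(y_n,u)\to J(x,u)\quad\text{and}\quad\operatorname*{ess\,sup}_{t\in[0,T]}\|c(y_n(t),u(t))-c(x(t),u(t))\|_Y\to0.
$$

*Suppose in addition that $Y=\mathbb R^k$, that $(x,u,\alpha)$ is feasible for (RC), and that the $\beta_n$ are binary with $\sum_i\beta_{n,i}=1$. Then, for every $\delta>0$, the point $(y_n,u,\beta_n)$ is feasible for (BC$_\delta$) for all large $n$.*

*Proof.* This follows from $\|x-y_n\|_C\to0$, the continuity of $J$ and the Lipschitz continuity of $c$. $\square$

By Proposition 1.2, the conditions on $\beta_n$ are met by Sum-Up-Rounding on grids whose widths tend to zero.

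## 3. Proof of Theorem 2.2

We first treat a fixed forcing term and then account for the dependence of $f$ on the state.

### 3.1. Vanishing integrality gap along semigroup orbits

**Lemma 3.1.** *Let $g\in L^1((0,T),X)$, and let $(\phi_n)_n\subset L^\infty((0,T),\mathbb R)$ be of vanishing integrality gap. Then $\|K(\phi_ng)\|_C\to0$.*

*Proof.* Let $C_\phi:=\sup_n\|\phi_n\|_{L^\infty}$ and $\varepsilon>0$. Choose a step function within $L^1$-distance $\varepsilon$ of $g$, with value $z_j$ on $I_j=[a_j,a_{j+1})$, where $0=a_0<\dots<a_N=T$. Subdividing the intervals does not change the finite set of values. By strong continuity, we may therefore assume that $\|S(s-a_j)z_j-z_j\|\le\varepsilon/T$ for all $j$ and all $s\in I_j$. Then the piecewise orbit

$$
p(s):=S(s-a_j)z_j,\qquad s\in I_j,
$$

satisfies $\|g-p\|_1\le2\varepsilon$. By (1.3), we have for every $t\in[0,T]$

$$
K(\phi_np)(t)=\sum_{j:\,a_j<t}\big(\Phi_n(\min\{a_{j+1},t\})-\Phi_n(a_j)\big)\,S(t-a_j)z_j.\tag{3.1}
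$$

Applying (2.1) to $\phi_n(g-p)$ and adding (3.1) gives

$$
\|K(\phi_ng)\|_C\le2MC_\phi\,\varepsilon+2M\|\Phi_n\|_{L^\infty}\sum_{j=0}^{N-1}\|z_j\|.
$$

The sum does not depend on $n$, so the last term tends to zero. As $\varepsilon$ was arbitrary, the claim follows. $\square$

### 3.2. Approximation error of the state

*Proof of Theorem 2.2.* Subtracting the two variation of constants formulas gives

$$
x-y_n=\sum_{i=1}^{|V|}K(\phi_{n,i}f_i)+KR_n,\qquad R_n(s):=\sum_{i=1}^{|V|}\beta_{n,i}(s)\big(f_i(s)-f(s,y_n(s),u(s),v_i)\big).
$$

The function $R_n$ is integrable by Definition 2.1 and the assumption on the $f_i$. It satisfies $\|R_n(s)\|\le|V|L\|x(s)-y_n(s)\|$ a.e. With $\varepsilon_n:=\sum_i\|K(\phi_{n,i}f_i)\|_C$, inequality (2.1) yields

$$
\|x(t)-y_n(t)\|\le\varepsilon_n+C_r\int_0^t\|x(s)-y_n(s)\|\,\mathrm ds.
$$

By Grönwall's inequality,

$$
\|x(t)-y_n(t)\|\le\varepsilon_n\exp(C_rt)\quad\text{for all }t\in[0,T].\tag{3.2}
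$$

Lemma 3.1 shows that $\varepsilon_n\to0$, which completes the proof. $\square$

**Remark 3.2.** For $X=\mathbb R$ and $A=0$, Lemma 3.1 shows that $\beta_n\rightharpoonup^*\alpha$ in $L^\infty((0,T),\mathbb R^{|V|})$. The weak convergence of the controls ([11], Thm. 3.4) is thus a special case of the same lemma.

## 4. An a priori estimate and an example

Manns and Kirches point out that their argument gives no *a priori* estimate ([11], Sect. 5). One is obtained by replacing the finite sum of orbits in Lemma 3.1 with an average of orbits.

We extend $g\in L^1((0,T),X)$ by zero to negative times and define

$$
(E_rg)(s):=S(r)g(s-r),\qquad \omega_g(h):=\sup_{0\le r\le h}\|g-E_rg\|_1.
$$

The operators $E_r$ form the evolution semigroup, a construction that goes back to Howland [7]. For $r\le T$,

$$
\|g-E_rg\|_1\le\|g-S(r)g\|_1+M\|g-g(\cdot-r)\|_1.\tag{4.1}
$$

Hence $\omega_g(h)\to0$ as $h\downarrow0$, by dominated convergence and the continuity of translations in $L^1$.

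**Proposition 4.1.** *Under the assumptions of Theorem 2.2, let $\eta_n:=\max_i\sup_{t\in[0,T]}|\int_0^t\phi_{n,i}(s)\,\mathrm ds|$. Then, for all $n$ and all $t\in[0,T]$,*

$$
\|x(t)-y_n(t)\|\le4M\exp(C_rt)\sum_{i=1}^{|V|}\omega_{f_i}(\eta_n).
$$

*Proof.* Fix $n$ and $i$, and write $\phi=\phi_{n,i}$, $\Phi(t)=\int_0^t\phi$, $g=f_i$ and $h=\eta_n$. By (3.2), it suffices to show that $\|K(\phi g)\|_C\le4M\omega_g(h)$. If $h=0$, then $\phi=0$ a.e., so we may assume $h>0$.

For $w\in L^1((0,T),X)$, identity (1.3) and Fubini's theorem give the continuous analogue of (3.1),

$$
K(\phi\,Kw)(t)=\int_0^t\big(\Phi(t)-\Phi(a)\big)S(t-a)w(a)\,\mathrm da.
$$

Therefore $\|K(\phi\,Kw)\|_C\le2Mh\|w\|_1$.

We choose $w:=(g-E_hg)/h$, so that $h\|w\|_1\le\omega_g(h)$. A substitution gives $K(E_hg)(s)=\int_{-h}^{s-h}S(s-a)g(a)\,\mathrm da$, and consequently

$$
(Kw)(s)=\frac1h\int_{s-h}^sS(s-a)g(a)\,\mathrm da=\frac1h\int_0^h(E_rg)(s)\,\mathrm dr.
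$$

Thus $\|g-Kw\|_1\le\omega_g(h)$. Using $|\phi|\le2$ and (2.1), we conclude that

$$
\|K(\phi g)\|_C\le2M\|g-Kw\|_1+2Mh\|w\|_1\le4M\omega_g(h).\qquad\square
$$

**Example 4.2.** We consider the transport problem of ([11], Sect. 4). Let $\Omega$ be a bounded interval, $X=L^1(\Omega)$, and let $S$ be the right translation semigroup with zero inflow. The forcing terms are $f_2=0$ and

$$
f_1(t)=W(t)\mathbf 1_\Omega,\qquad W(t):=\sum_{k=0}^\infty(2/3)^k\sin(2^kt).
$$

Let $\theta:=\log_2(3/2)\approx0.585$ and $0<r\le1$. Splitting the following series where $2^kr$ exceeds one, we find

$$
|W(s)-W(s-r)|\le\sum_{k=0}^\infty(2/3)^k\min\{2,2^kr\}\le Cr^\theta.
$$

Moreover, $W$ is bounded and $\|S(r)\mathbf 1_\Omega-\mathbf 1_\Omega\|\le r$. Hence (4.1) gives $\omega_{f_1}(h)=O(h^\theta)$. By Propositions 1.2 and 4.1, Sum-Up-Rounding approximates the state with error $O(\Delta t^\theta)$, although $W$ is nowhere differentiable.

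## 5. Conclusion

Apart from Grönwall's inequality and the density of step functions, the proof of Theorem 2.2 uses only the semigroup law, strong continuity at zero and the bound $M$.

Standard tools offer other ways to shorten the proof in [11]. One can approximate the forcing by smooth $D(A)$-valued functions and integrate by parts as in [6]. This requires the density of $D(A)$ and the differentiation of orbits. One can also approximate it by continuous functions and then use uniform continuity of $(t,s)\mapsto S(t-s)g(s)$, or extract subsequences as in [2]. This requires a compactness argument to control the dependence on $t$. Piecewise orbits avoid both steps, because (3.1) is exact for arbitrary vectors $z_j\in X$ and for all $t$.

Convergence rates for rounded controls in other problem classes are studied in [8]. In the present setting, Proposition 4.1 gives a rate for the states whenever one is known for the moduli $\omega_{f_i}$.

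## Appendix A. Textbook results

**Proposition A.1** ([12], Chap. 1, Thm. 2.2; [1], Prop. 1.3.4). *A $C_0$-semigroup is bounded in operator norm on $[0,T]$. For $g\in L^1((0,T),X)$ and $t\in[0,T]$, the function $s\mapsto S(t-s)g(s)$ is Bochner integrable on $(0,t)$, and $Kg$ is continuous.*

**Proposition A.2** (Density of step functions). *The functions that are constant on each interval of some finite partition of $[0,T)$ are dense in $L^1((0,T),X)$.*

Indeed, simple functions are dense by the construction of the Bochner integral. Every measurable subset of $(0,T)$ differs from a finite union of intervals by a set of arbitrarily small measure.

**Proposition A.3** (Grönwall's inequality). *Let $e\in C([0,T],\mathbb R)$ and $a,b\ge0$. If $e(t)\le a+b\int_0^te(s)\,\mathrm ds$ on $[0,T]$, then $e(t)\le a\exp(bt)$ on $[0,T]$.*
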